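# The Price of Forecast Error in Evolving Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolving influence maximization (EIM) selects seed users in today's network so as to maximize their influence after new users have joined by preferential attachment. The number of these newcomers has to be forecast, and we ask how accurate the forecast must be. If the number is only known to lie in $[N,N+\Delta]$, we prove that the best randomized seeding loses, in the worst case, a factor of
$$\Theta\big(\log(2+\Delta^3/N^2)\big).$$
The upper bound holds for every seed budget and is attained in polynomial time. The lower bound holds for budgets up to $N^{1/5}$. In that range, the loss is bounded exactly when the error is $O(N^{2/3})$. The main tool is a sharp growth inequality: for every initial network and seed set, $\Delta$ further newcomers multiply the influence by $O(1+\Delta^3/N^2)$. We also give an algorithm that reads only the present network and is a logarithmic approximation at all horizons. In contrast, the existing one-hop surrogate for EIM can lose a polynomial factor even with an exact forecast.

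## I. Introduction

Influence maximization (IM) asks for $K$ seed users whose adoption of a product spreads to as many users as possible [2]. Since networks keep growing during a campaign, Wu et al. [1] introduced EIM, in which the seeds come from the present network and their influence is counted in a future one. Their framework forecasts the number of newcomers by particle learning and passes the forecast to a seed selection algorithm, Evo-IMM. Its regret analysis accounts for errors in the activation probabilities, but not for errors in this forecast.

**This leaves a basic question: how much influence does an inaccurate growth forecast cost?** There are two difficulties. First, newcomers connect existing users to one another, so a few more of them can carry the network through a phase transition. Second, the present network is arbitrary, so we have no description of where such transitions occur or how steep they are.

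We answer the question in three parts.

(1) We prove that going from $N$ to $N+\Delta$ newcomers multiplies the influence of any seed set by $O(1+\Delta^3/N^2)$. The constant is independent of the present network, and the bound is sharp for $\Delta\le N$ (Section IV).

(2) We give a seed selection algorithm with ratio $O(\log(2+\Delta^3/N^2))$. A second algorithm uses no information about the future, and its ratio is logarithmic in the size of the present network (Section V).

(3) We show that the first ratio is optimal for $K\le N^{1/5}$, regardless of running time (Section VI).

Consequently, a relative error of $O(N^{-1/3})$ costs only a constant factor. A relative error of $N^{-1/3+\gamma}$, for any fixed $\gamma>0$, already costs $\Omega(\log N)$ on some networks of polynomial size. On those networks, the same order is achievable with no forecast at all.

## II. Related Works

### A. Static and Dynamic Influence Maximization

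Kempe et al. [2] proved that influence is monotone and submodular. Borgs et al. [3] introduced reverse reachability sampling, and recent work obtains almost linear running times [4], [5]. Peng [6] maintains a seed set while the network changes. In all these works, the seeds are evaluated on a network that the algorithm has seen. In EIM [1] they must be chosen before it exists.

### B. Robust Influence Maximization

He and Kempe [7] and Chen et al. [8] judge seeds by their worst ratio to the optimum over a family of scenarios. We adopt this criterion. The algorithms of [7], [9] approximate the best robust solution for a general family, but do not determine how good that solution is. Chen et al. [8] use the Erdős–Rényi phase transition to show that small uncertainty in the probabilities can cause a polynomial loss. Our lower bound also uses this transition, at many scales at once. We know of no earlier tight bound for uncertainty in growth.

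### C. Percolation

The closest precedent for our growth inequality is due to Janson and Warnke [10, Theorem 2.1]. For the expected component size $\chi$ in $G(n,q)$, they prove
$$\frac{d}{dq}\log\chi=O\big(\min\{|q-1/n|^{-1},\,n^{4/3}\}\big).$$
Integrating gives a polynomial bound of our type, with an unspecified exponent, for uniform edges added to an empty graph. We treat arbitrary directed initial networks under preferential attachment and obtain the exact exponent.

Our change of measure along an exploration follows an idea of Dewan and Muirhead [11] and Hutchcroft [12]. We apply it from both ends of a connection and combine it with sprinkling. Lemma 2 is in the spirit of McDiarmid [13], and the urn representation of preferential attachment is standard [14].

## III. Evolving Influence Maximization under Forecast Error

### A. Problem Formulation

The present network $G_0=(V_0,E_0)$ is a finite graph without isolated nodes. Each edge has two known activation probabilities in $[0,1]$, one per direction. We write $d_v$ for the degree of $v$, $d(A)=\sum_{v\in A}d_v$ and $D=d(V_0)$.

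Newcomers $1,2,\dots$ join in order. Each creates $m$ edges, one at a time, to earlier users chosen with probability proportional to their current degrees. Parallel edges are allowed. Every new edge has activation probability $p$ in both directions. Independent random weights with mean $p$ would give the same objective.

Let $G_t$ be the network after $t$ newcomers, and call $t$ the *horizon*. For $S\subseteq V_0$, let $I_t(S)$ be the expected number of users influenced by an independent cascade from $S$ on $G_t$. The expectation includes the growth. This is the objective of [1], with time measured in newcomers. Put $\mathrm{OPT}_t=\max_{|S|\le K}I_t(S)$.

As in [2], each arc is independently *live* with its activation probability, and the influenced users are those reachable from $S$ by live arcs. A cascade tests at most one direction of an edge. We may therefore treat each new edge as an undirected edge that is live with probability $p$. The function $I_t(S)$ is nondecreasing in $t$, and monotone and submodular in $S$.

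**Definition 1.** *(Price of forecast error.) For integers $N\ge1$ and $\Delta\ge0$, let*
$$\Pi_K(N,\Delta)=\sup_{G_0}\ \min_{\mathcal D}\ \max_{N\le t\le N+\Delta}\ \frac{\mathrm{OPT}_t}{\mathbb E_{S\sim\mathcal D}\,I_t(S)},$$
*where $\mathcal D$ ranges over distributions on sets of at most $K$ users of $G_0$.*

Unless stated otherwise, $m\ge2$ and $0<p<1$ are fixed. The positive constants $c,C$ depend only on $m,p$ and may change from line to line.

### B. Overview of the Analysis

Theorems 2 and 4 together give our main result:
$$\Pi_K(N,\Delta)=\Theta\big(\log(2+\Delta^3/N^2)\big)\qquad\text{for }1\le K\le N^{1/5}.\tag{1}$$
For the upper bound, we bound the number of times the optimum can double within the forecast interval. For the lower bound, we construct comparably many horizons, each of which needs different seeds.

We use Harris's inequality [15], which states that increasing functions of independent bits are nonnegatively correlated. We also use the bound $\frac12\min\{1,x\}\le1-e^{-x}\le\min\{1,x\}$ for $x\ge0$.

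## IV. Bounding Influence Growth

### A. Random Links

Fix a finite digraph $H$, a distribution $\pi$ on its nodes, a seed set $S$ and a target $u$. A *$k$-link* draws $k$ nodes independently from $\pi$ and joins them all in both directions. A *link* is a 2-link. Let $\Phi(i)$ be the probability that $S$ reaches $u$ after $i$ independent links are added. Put $F(\lambda)=\mathbb E\,\Phi(\mathrm{Po}(\lambda))$, where $\mathrm{Po}(\lambda)$ is Poisson with mean $\lambda$.

Write $A$ for the set reachable from $S$, and $X$ for the set of nodes that reach $u$. Suppose that $u\notin A$ in $H$, and let $a=\pi(A)$ and $b=\pi(X)$. Then $A$ and $X$ are disjoint, and a connection requires a drawn node in each. Hence $\Phi(1)=2ab$, and
$$\Phi(i)\ge\tfrac12\min\{1,iab\},\qquad \mathbb P(\text{connection})\le k^2ab,\tag{2}$$
where the second bound holds for links of any sizes that draw $k$ nodes in total.

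**Lemma 1.** *There is an absolute constant $C$ such that, for all $\lambda,s>0$ and $0<\delta\le1$,*
$$F((1+\delta)\lambda)\le C\,(1+\delta^4\lambda^2/s)\,F(\lambda+s).$$

*Proof.* Let $\mathbb P$ and $\mathbb P'$ be the laws with $\mathrm{Po}(\lambda)$ and $\mathrm{Po}((1+\delta)\lambda)$ links. In this proof, $A$ and $X$ are taken after the links are added. Under $\mathbb P$, each pair $\{v,w\}$ is independently linked with probability $1-e^{-y}$, where $y=2\lambda\pi_v\pi_w$.

Querying a pair multiplies the likelihood ratio $d\mathbb P'/d\mathbb P$ of the answers by a factor in $[0,1+\delta]$. Under $\mathbb P$, this factor has mean 1 and variance
$$\frac{(1-e^{-\delta y})^2}{e^y-1}\le\min\{1,\delta^2y\}.$$
Call this variance the *cost* of the query.

**1. Two searches.** The forward search maintains the set reachable from $S$ through $H$ and the links it has found. It repeatedly queries an unqueried pair with an end in this set, until none remains. It is *interrupted* as soon as its likelihood ratio exceeds 2 or its total cost exceeds 1.

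If it is interrupted, we run a backward search. This maintains the set that reaches $u$ through $H$ and the links that it finds itself. It skips pairs already queried, and applies the same interruption rule to its own ratio and cost. Each search thus ends with ratio at most 4 and cost at most 2.

Let $\mathcal B$ be the event that both searches are interrupted. Outside $\mathcal B$, the answers decide whether $u\in A$. This is clear if the forward search is not interrupted. Otherwise the backward search runs to completion. If the two sets meet, then $u\in A$. If they do not, no link has exactly one end in the backward set, because every link found by the forward search lies inside the forward set. The backward set is then $X$, and it misses $S$.

So the answers determine the event $\{u\in A\}\cup\mathcal B$. Their likelihood ratio is at most 16, which gives
$$F((1+\delta)\lambda)\le16\,\big(F(\lambda)+\mathbb P(\mathcal B)\big).\tag{3}$$

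**2. Probability of interruption.** Put $\alpha=\min\{1,\delta^2\lambda\pi(A)\}$ and $\beta=\min\{1,\delta^2\lambda\pi(X)\}$. Every forward query meets $A$, so the forward cost is at most $2\alpha$.

The ratio is a $\mathbb P$-martingale and is at most 2 before each query. Its final value $\Lambda$ therefore satisfies $\mathbb E(\Lambda-1)^2\le4\,\mathbb E[\text{cost}]$. By Markov's inequality, the forward search is interrupted with probability at most $5\,\mathbb E[\text{cost}]\le10\,\mathbb E\alpha$.

Given the forward answers, the unqueried pairs keep their original law. The set that reaches $u$ through $H$ and links on these pairs is stochastically dominated by an unconditioned copy of $X$. The same argument thus bounds the conditional probability of a second interruption by $10\,\mathbb E\beta$. By Harris's inequality,
$$\mathbb P(\mathcal B)\le100\,\mathbb E\alpha\,\mathbb E\beta\le100\,\mathbb E[\alpha\beta]\le100\,\mathbb E\min\{1,\delta^4\lambda^2\pi(A)\pi(X)\}.$$

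**3. Sprinkling.** Add $\mathrm{Po}(s)$ further links. Any link with its first end in $A$ and its second in $X$ connects $S$ to $u$. Thus
$$F(\lambda+s)\ge\tfrac12\,\mathbb E\min\{1,s\,\pi(A)\pi(X)\}.$$
It follows that $\mathbb P(\mathcal B)\le200\,(1+\delta^4\lambda^2/s)F(\lambda+s)$. Substituting in (3) proves the lemma. ∎

**Lemma 2.** *One $k$-link connects $S$ to $u$ with probability at most $F(2k^2)$.*

The proof is in Appendix A.

### B. Newcomers as Random Links

Set $\eta=1/(40m)$ and $N_1=N-\lfloor\eta N\rfloor$. Call the newcomers $N_1+1,\dots,N+\Delta$ *young*, and call those after $N$ *late*. Condition on $G_{N_1}$ and on its digraph $H$ of live arcs.

The *shape* records, for each edge created by a young newcomer, whether it is live and whether it ends in $H$. For an edge that does not end in $H$, it also records the endpoint. A *cluster* is a component of the young newcomers under the live edges between them. Its *ports* are its live edges into $H$. A cluster $Q$ has at most $m|Q|$ ports.

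The evolution of the shape depends on the degrees of the nodes of $H$ only through their sum. The endpoints in $H$ therefore form a Pólya urn sequence independent of the shape. By the urn representation, they are independent samples from a random distribution $\pi$, which is Dirichlet with the degrees of $G_{N_1}$ as parameters. We condition on $\pi$ too. Given the shape, a cluster with $k$ ports now acts on $H$ as an independent $k$-link.

**Lemma 3.** *Let $N$ be large and $N^{2/3}\le\Delta\le\eta N$. With conditional probability at least $1-1/N$, the shape is good in the following sense.*

1. *At least $cN$ clusters consist of one non-late newcomer with one port, and at least $cN$ consist of one non-late newcomer with two ports.*
2. *The sum of $|Q|^2$ over all clusters is at most $CN$.*
3. *The sum of $|Q|^2$ over clusters containing a late newcomer is at most $C\Delta$.*

The proof is in Appendix B.

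### C. The Growth Inequality

**Theorem 1.** *For every $G_0$, every $S\subseteq V_0$ and all integers $N\ge1$, $\Delta\ge0$,*
$$I_{N+\Delta}(S)\le C\left(1+\frac{\Delta^3}{N^2}\right)I_N(S).$$

*Proof.* The proof has four steps. In the first three, $N$ is large and $N^{2/3}\le\Delta\le\eta'N$, where $\eta'\le\eta$ is a small constant. All quantities are conditional on $G_{N_1}$, $H$ and $\pi$. Let $R_t$ be the set of influenced nodes of $H$ at horizon $t$.

**1. Users in $H$.** Fix a good shape and a node $u$ of $H$. Let $n\in[cN,N]$ be the number of two-port clusters described in Lemma 3(1). Condition on the endpoints of all other clusters without late newcomers. Define $\Phi$ and $F$ for the digraph obtained by adding their links to $H$.

Clusters without late newcomers are already present at horizon $N$, so $\mathbb P(u\in R_N)\ge\Phi(n)$.

Apply Lemma 2 to the clusters containing late newcomers, one at a time, conditioning on all other links. By Lemma 3(3), replacing these clusters by $\mathrm{Po}(C_1\Delta)$ links can only increase the connection probability, for a suitable constant $C_1$. Since $\mathbb P(\mathrm{Po}(n)\ge n)\ge1/2$,
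$$\mathbb P(u\in R_{N+\Delta})\le\mathbb E\,\Phi(n+\mathrm{Po}(C_1\Delta))\le2F(n+C_1\Delta).$$

Now use Lemma 1 with $\lambda=n-2\Delta$, $s=\Delta$ and $\delta=(C_1+2)\Delta/\lambda$. For small $\eta'$ we have $\lambda\ge n/2$ and $\delta\le1$, so
$$F(n+C_1\Delta)\le C(1+\Delta^3/N^2)\,F(n-\Delta).$$

To return to exactly $n$ links, let $\xi=\mathrm{Po}(n-\Delta)$. The Chernoff bound gives $\mathbb P(\xi>n)\le e^{-N^{1/3}/2}$. By (2), $\Phi(i)\le2i^2\Phi(1)$ for $i\ge1$. Hence
$$F(n-\Delta)\le\Phi(n)+2\Phi(1)\,\mathbb E[\xi^2\mathbf 1_{\xi>n}]\le C\,\Phi(n).$$
Averaging over the conditioned endpoints, we obtain for every good shape
$$\mathbb P(u\in R_{N+\Delta})\le C(1+\Delta^3/N^2)\,\mathbb P(u\in R_N).\tag{4}$$

**2. Young users.** Give each node $u$ of $H$ the weight $w_u=1+N\pi_u$, so that $w(R)=|R|+N\pi(R)$.

A cluster $Q$ is influenced only if one of its ports ends in the set reached without $Q$. This has probability at most $m|Q|\,\mathbb E\pi(R_{N+\Delta})$. By Lemma 3(2), the influence at horizon $N+\Delta$ is therefore at most $C\,\mathbb E\,w(R_{N+\Delta})$.

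A one-port cluster from Lemma 3(1) does not affect $R_N$, so it is influenced at horizon $N$ with probability $\mathbb E\pi(R_N)$. The influence at horizon $N$ is therefore at least $c\,\mathbb E\,w(R_N)$. Summing (4) with the weights $w_u$ proves the desired inequality for each good shape.

**3. Other shapes.** Let $A$ be the set reachable from $S$ in $H$, and let $X_u$ be the set that reaches $u$ in $H$. Put
$$\Psi=w(A)+\sum_{u\notin A}w_u\min\{1,N\pi(A)\pi(X_u)\}.$$
On a good shape, (2) applied to the $n$ two-port clusters gives $\mathbb E\,w(R_N)\ge c\Psi$. Averaging over shapes,
$$I_N(S)\ge c\Psi.\tag{5}$$

Write $T=N+\Delta$. Any shape has at most $mT$ ports, and no young user is influenced unless a port ends in $A$. By (2), the influence at horizon $T$ given any shape is at most
$$|A|+mT^2\pi(A)+\sum_{u\notin A}\min\{1,m^2T^2\pi(A)\pi(X_u)\}\le\frac{m^2T^2}{N}\,\Psi.\tag{6}$$
The shapes that are not good have probability at most $1/N$. They thus contribute at most $C\Psi\le C\,I_N(S)$.

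**4. Remaining parameters.** For large $N$ and $\Delta<N^{2/3}$, use monotonicity in $\Delta$. For large $N$ and $\Delta>\eta'N$, note that (5) does not involve $\Delta$ and that (6) holds for every $\Delta$. These two bounds suffice, since $T^2/N\le C\Delta^3/N^2$.

For bounded $N$, take $N_1=0$ instead. Then (6) still holds. So does (5), because the weights are bounded and the first newcomer supplies a link with probability at least $p^2$. Here $T^2/N\le C(1+\Delta^3/N^2)$.

Averaging over $G_{N_1}$, $H$ and $\pi$ finishes the proof. ∎

## V. Seeds Selection

Both algorithms call the greedy algorithm with Monte Carlo estimates [2]. Every objective below is monotone and submodular, can be sampled in polynomial time, and has samples at most polynomially larger than its optimum. Greedy thus returns a $\frac12$-approximation in polynomial time, with exponentially small failure probability. We state the guarantees on the event that all calls and estimates succeed.

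### A. Seeds Selection with a Forecast

The first algorithm applies the standard doubling technique.

> **Algorithm 1.** For each $t\in[N,N+\Delta]$, compute a $\frac12$-approximate maximizer $S_t$ of $I_t$ and an estimate $v_t\in[I_t(S_t)/2,\,I_t(S_t)]$. Keep the horizon $N$. Scan the other horizons in order, keeping $t$ whenever $v_t$ exceeds twice the estimate of the last kept horizon. Return the set of a uniformly random kept horizon.

**Theorem 2.** *For every $G_0$, every $K$ and every $t\in[N,N+\Delta]$, the output $S$ of Algorithm 1 satisfies*
$$\mathbb E\,I_t(S)\ge\frac{c\,\mathrm{OPT}_t}{\log(2+\Delta^3/N^2)}.$$

*Proof.* All estimates lie between $\mathrm{OPT}_N/4$ and $\mathrm{OPT}_{N+\Delta}$. By Theorem 1, at most $C\log(2+\Delta^3/N^2)$ horizons are kept. If $t'$ is the last kept horizon with $t'\le t$, then
$$I_t(S_{t'})\ge v_{t'}\ge v_t/2\ge\mathrm{OPT}_t/8.\qquad∎$$

**Complexity.** Algorithm 1 runs in time polynomial in $D$ and $N+\Delta$.

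### B. Seeds Selection without a Forecast

Let $\omega$ be the set of live arcs of $G_0$. Let $a_\omega(S)$ be the total degree of the users reachable from $S$ in $\omega$, divided by $D$. For $z\ge1$, define
$$g_z(S)=\mathbb E\min\{1,z\,a_\omega(S)\}.$$
This is an average of truncated coverage functions, so it is monotone and submodular. Its optimum is at least $1/D$. Truncated spread was used for a different purpose in [16].

> **Algorithm 2.** Choose uniformly among the following options, and return the resulting set.
> - A $\frac12$-approximate maximizer $S^{\rm st}$ of the static influence $I_0$.
> - One user $v$, drawn with probability $d_v/D$.
> - For each power of two $z$ with $1\le z\le D$, as a separate option, a $\frac12$-approximate maximizer $S^z$ of $g_z$.

**Theorem 3.** *For all $t\ge0$, $m\ge1$ and $p\in[0,1]$, the output $S$ of Algorithm 2 satisfies*
$$\mathbb E\,I_t(S)\ge\frac{\mathrm{OPT}_t}{8(\log_2D+3)}.$$

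*Proof.* **1. A reverse search.** Split each user $v\in V_0$ into $d_v$ *stubs* of degree one, and run preferential attachment from these $D$ stubs. Merging the stubs of each user recovers the original process.

The graph of live new edges has a law that is invariant under permutations of the stubs. We may thus first generate it with $D$ abstract *slots* in place of the stubs, and then match slots to stubs by an independent uniform bijection. Fix the graph on the slots. A *block* is the set of slots in one of its components.

For a target $u$, we grow a set $X\subseteq V_0$ of users known to reach $u$. To *draw* a slot means to reveal its stub, and to add to $X$ every user that reaches the owner of that stub in $\omega$.

If $u\in V_0$, start with the users that reach $u$ in $\omega$. If $u$ is a newcomer, start with $X=\emptyset$ and draw the slots of its component one by one. Whenever no draw is pending, take an unrevealed stub owned by $X$, reveal its slot, and draw the other slots of that block one by one. Stop when no such stub remains.

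Let $X_u$ be the final set and $W_u$ the number of draws. A seed set $S$ influences $u$ exactly when it meets $X_u$. Each visited block contributes its size minus one to $W_u$, except that the block of a newcomer $u$ contributes its full size. For a fixed bijection, $W_u$ is therefore increasing in $\omega$.

Each draw is uniform over the unrevealed stubs, and all revealed stubs belong to $X$. As long as $X$ misses $S$, it misses every user reachable from $S$ in $\omega$. Given $\omega$ and the history, the next draw thus makes $X$ meet $S$ with probability at least $a_\omega(S)$. This probability is at most $2a_\omega(S)$ if $d(X)\le D/2$.

**2. A lower bound.** Fix $\omega$, and write $a=a_\omega(S)$ and $q=\mathbb P(S\cap X_u\ne\emptyset\mid\omega)$. Let $W'$ count the draws begun while $X$ misses $S$. At most one of them makes $X$ meet $S$, so $q\ge a\,\mathbb E[W'\mid\omega]$.

If $X_u$ misses $S$, then $W'=W_u$. For $a>0$, Markov's inequality gives $\mathbb P(W_u\ge z\mid\omega)\le q+q/(az)$. Hence
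$$q\ge\tfrac12\min\{1,az\}\,\mathbb P(W_u\ge z\mid\omega).$$
Both factors are increasing in $\omega$, so Harris's inequality yields
$$\mathbb P(S\cap X_u\ne\emptyset)\ge\tfrac12\,g_z(S)\,\mathbb P(W_u\ge z).\tag{7}$$

**3. An upper bound.** Let $S^*$ attain $\mathrm{OPT}_t$. Condition on a history in which draw number $z$ is about to occur and $X$ misses $S^*$. Only arcs into $X$ have been examined, and no live arc enters $X$ from outside. The conditional law of $a_\omega(S^*)$ is thus stochastically dominated by its original law.

Consider the event that $X$ first meets $S^*$ at a draw numbered in $[z,2z)$, with $d(X)\le D/2$ just before that draw. By Step 1, its conditional probability is at most $\mathbb E\min\{1,2z\,a_\omega(S^*)\}\le2g_z(S^*)$.

There are at most $D$ draws. Summing over $u$ and averaging over the graph on the slots, we get
$$\mathrm{OPT}_t\le I_0(S^*)+\sum_u\mathbb P\big(d(X_u)>D/2\big)+2\sum_zg_z(S^*)\sum_u\mathbb P(W_u\ge z).$$

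**4. Conclusion.** The first term is at most $2I_t(S^{\rm st})$. The second is at most $2\sum_u\mathbb E\,d(X_u)/D=2\,\mathbb E\,I_t(\{v\})$. By (7) and $g_z(S^*)\le2g_z(S^z)$, the third is at most $8\sum_zI_t(S^z)$. The theorem follows, as there are at most $\log_2D+3$ options. ∎

**Complexity.** Algorithm 2 runs in time polynomial in $D$, independently of the horizon.

## VI. Performance Limits

We now show that the ratio in Theorem 2 cannot be improved. The construction uses a random hypergraph on $M$ nodes, in which each hyperedge independently consists of $\mathrm{Bin}(m,p)$ independent uniform nodes. Put $\nu=m(m-1)p^2$.

**Lemma 4.** *Fix $m\ge2$ and $p\in(0,1]$. Let $M$ be large and $M^{-1/3}\le\theta\le1$. With $\mathrm{Po}((1+\theta)M/\nu)$ hyperedges, the size $Z$ of the component of a given node satisfies*
$$\mathbb P(Z\ge x)\le C(\theta+x^{-1/2})\ \ (x\ge1),\qquad\mathbb EZ\le C\theta^2M,\qquad\mathbb P(Z\ge c\theta M)\ge c\theta.$$
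*The same bounds hold with exactly $\lceil(1+\theta)M/\nu\rceil$ hyperedges when $2M^{-1/3}\le\theta\le1/2$.*

For graphs these estimates are classical (see [10] and its references). Appendix C proves the form needed here.

**Theorem 4.** *If $1\le K\le N^{1/5}$, then $\Pi_K(N,\Delta)\ge c\log(2+\Delta^3/N^2)$. This already holds for networks of size polynomial in $N+\Delta$.*

*Proof.* If $\Delta>N$, the forecast interval contains $[N',2N']$ with $N'=\lfloor(N+\Delta)/2\rfloor$, and the bound for that interval suffices. So assume $\Delta\le N$. Since $\Pi_K\ge1$, we may also assume that $L=\Delta/N^{2/3}$ is large. Then $N\ge L^3$ is large too.

**1. The network.** Let $M=\lceil\nu N\rceil$, $h=M^3$ and $J=\lfloor\frac1{20}\log_2L\rfloor$. For $1\le j\le J$, put
$$\theta_j=4^jM^{-1/3},\qquad\varepsilon_j=2^jM^{-1/4},\qquad\rho_j=\frac1{\varepsilon_jh\,\theta_jM},\qquad t_j=\left\lceil\frac{(1+\theta_j)M}{\nu}\right\rceil.$$
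Since $2^J\le L^{1/20}\le N^{1/60}$, we have $t_j\in[N,N+\Delta]$ and $K\varepsilon_j\le1$.

The network has three ingredients.

- There are $M$ stars of $M^{10}$ users each, with probability 1 in both directions on every edge.
- For each level $j$ there are $K$ *cores*. Each is a clique on $h$ users, with probability $1-e^{-(1+\varepsilon_j)/h}$ in both directions.
- Every user of a level-$j$ core is joined to every star center. The probability is $1-e^{-\rho_j}$ towards the star and 0 towards the core.

Informally, a level-$j$ seed activates about $1/\theta_j$ stars with probability about $\varepsilon_j$. This is just enough to reach the giant component of stars at horizon $t_j$. Lower levels succeed too rarely, and higher levels activate too few stars.

**2. Reduction to the hypergraph.** All stars have the same total degree, and $D\ge M^{11}$. The cores have total degree $O(M^7)$, and only $O(M)$ edges are added. We can therefore couple the new edges with independent uniform choices of stars, with total failure probability $O(M^{-3})$. The live edges of each newcomer then form one hyperedge on the stars.

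Let $\phi_j(S)$ be the expected fraction of stars influenced at horizon $t_j$ in this uniform model. Only $O(M^4)$ users lie outside the stars, so uniformly in $S$,
$$I_{t_j}(S)/M^{11}=\phi_j(S)+O(M^{-3}).\tag{8}$$

Let $Z_j$ be the size of the component of a fixed star at horizon $t_j$. Let $Y_i$ be the number of users reached by a level-$i$ seed within its core. These variables are independent. Lemma 4 applies to $Z_j$ with parameters $(M,\theta_j)$. Its case $m=2$, $p=1$ applies to $Y_i$ with parameters $(h,\varepsilon_i)$. For a level-$i$ seed $s$,
$$\phi_j(\{s\})=\mathbb E\big[1-e^{-\rho_iY_iZ_j}\big].\tag{9}$$

**3. The optimum.** Place one seed in each level-$j$ core. With probability at least $cK\varepsilon_j$, some seed reaches $c\varepsilon_jh$ users of its core. Independently, $Z_j\ge c\theta_jM$ with probability at least $c\theta_j$. By the choice of $\rho_j$, a live arc then joins the two sets with probability at least $c$. Thus
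$$\max_{|S|\le K}\phi_j(S)\ge cK\varepsilon_j\theta_j.\tag{10}$$

**4. A single seed.** We claim that every level-$i$ seed $s$ satisfies
$$\phi_j(\{s\})\le C\,2^{-|i-j|}\,\varepsilon_j\theta_j.\tag{11}$$
For $i\ge j$, (9) is at most
$$\rho_i\,\mathbb EY_i\,\mathbb EZ_j\le C\varepsilon_i\theta_j^2/\theta_i=C\,2^{j-i}\varepsilon_j\theta_j.$$

Now let $i<j$. Summing the tail bound of Lemma 4 gives $\mathbb E\min\{1,yZ_j\}\le C(\theta_j+\sqrt y)$ for all $y>0$. The event $Y_i\ge\varepsilon_i^{-2}$ has probability at most $C\varepsilon_i$. By the Cauchy–Schwarz inequality, its contribution to (9) is at most
$$C\varepsilon_i\theta_j+C\sqrt{\varepsilon_i\rho_i\,\mathbb EY_i}\le C\varepsilon_i\theta_j+\frac{C\varepsilon_i}{\sqrt{\theta_iM}}\le C\varepsilon_i\theta_j,$$
where we used $\theta_i^3M\ge1$. The complementary event contributes at most $\rho_i\varepsilon_i^{-2}M\le1/M\le\varepsilon_i\theta_j$. Since $\varepsilon_i=2^{i-j}\varepsilon_j$, this proves (11).

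A seed $s$ in a star satisfies
$$\phi_j(\{s\})=\mathbb EZ_j/M\le C\theta_j^2=C\,2^jM^{-1/12}\varepsilon_j\theta_j.$$
Hence every user $s$ of the network satisfies $\sum_j\phi_j(\{s\})/(\varepsilon_j\theta_j)\le C$.

**5. Conclusion.** Each $\phi_j$ is subadditive, and the error in (8) is negligible because $\varepsilon_j\theta_j\ge M^{-7/12}$. By (10), every set $S$ of at most $K$ seeds satisfies
$$\sum_{j=1}^J\frac{I_{t_j}(S)}{\mathrm{OPT}_{t_j}}\le C.$$
The same holds in expectation under any distribution on seed sets. At some horizon $t_j$, that distribution therefore obtains at most a $C/J$ fraction of the optimum. ∎

**Remark.** The stars alone show that Theorem 1 is sharp for $\Delta\le N$. We may assume that $\Delta/N^{2/3}$ is large. Take one seed and $M=\lceil\nu(N+\Delta/2)\rceil$, and write $\theta=\Delta/N$. At horizon $N$, counting paths bounds the expected number of influenced stars by $\sum_{\ell\ge0}(\nu N/M)^\ell\le C/\theta$. At horizon $N+\Delta$, Lemma 4 gives at least $c\theta^2M$. The ratio is at least $c\Delta^3/N^2$.

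The construction also bears on Evo-IMM. That algorithm weights each present user by one plus a multiple of its expected number of new neighbors, and this number is proportional to its degree [1, Lemma 2]. Its approximation guarantee is thus proved for a surrogate of the form
$$\sum_{v\in V_0}(1+\kappa d_v)\,\mathbb P(S\text{ influences }v\text{ in }G_0),\tag{12}$$
where $\kappa\ge0$ depends on the forecast.

**Corollary 1.** *Let $K=1$ and let $N$ be large. There are a network of size $N^{O(1)}$ and a horizon $t\in[N,2N]$ such that, for every $\kappa\ge0$, every $\frac12$-approximate maximizer $S$ of (12) has $I_t(S)\le CN^{-1/60}\,\mathrm{OPT}_t$.*

*Proof.* Take $\Delta=N$ in the construction, so that $2^J=\Theta(N^{1/60})$. All stars have the same total weight in (12), and it exceeds the weight of all cores together. In units of this weight, a seed in a star scores 1. Since $\rho_ih\le1$ and $\mathbb EY_i=\Theta(\varepsilon_i^2h)$, a level-$i$ seed scores
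$$M\,\mathbb E[1-e^{-\rho_iY_i}]+O(1)=\Theta(\varepsilon_i/\theta_i)=\Theta(2^{-i}M^{1/12}).$$
A $\frac12$-approximate maximizer therefore lies in a core of level $O(1)$. Now apply (8), (10) and (11) with $j=J$. ∎

## VII. Conclusion

For budgets up to $N^{1/5}$, a forecast error of $\Delta$ around $N$ newcomers costs a worst-case factor of $\Theta(\log(2+\Delta^3/N^2))$. The threshold $N^{2/3}$ is the width of the Erdős–Rényi critical window, and the growth inequality shows that no initial network needs a finer forecast to achieve a constant ratio. Without a forecast, a ratio of $O(\log|E_0|)$ is still achievable.

Our lower bound uses networks that have asymmetric probabilities and are polynomially larger than $N$. We have not determined the exact price for larger budgets, for symmetric networks, or for networks that grow by a constant factor. The upper bounds hold in all these cases.

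## Appendix A. Proof for Lemma 2

We may assume that $u\notin A$ and, by symmetry, that $b\le a$. Then $b\le1/2$. Considering only links between $A$ and $X$ gives $F(2k^2)\ge1-e^{-4k^2ab}$. It suffices to show that a $k$-link fails with probability at least $e^{-4k^2ab}$.

If $k^2ab\le1/2$, then by (2) it fails with probability at least $1-k^2ab\ge e^{-2k^2ab}$. Otherwise $ka>1/2$, and it misses $X$ with probability
$$(1-b)^k\ge e^{-2kb}\ge e^{-4k^2ab}.\qquad∎$$

## Appendix B. Proof for Lemma 3

**Families.** Generate each new edge by choosing a uniform half-edge at an earlier user and attaching to that user. Label the half-edges in order of creation. The set of eligible labels at each step is deterministic, so the choices of labels are independent.

Form an auxiliary graph on the young newcomers. Join $t$ to $s<t$ if an edge of $t$ chooses one of the $2m$ halves of the edges created by $s$. Call the components *families*, and let $f_t$ be the size of the family of $t$.

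Suppose that an edge of $t$ ends at a young user $v$. The chosen half-edge belongs either to an edge created by $v$, or to an earlier edge of a young newcomer that ends at $v$. By induction, $t$ and $v$ are in the same family. Every cluster therefore lies within a family. In particular, a one-member family is a cluster whose $m$ edges all end in $H$.

**Family sizes.** A given choice selects a half-edge created by a given $s$ with probability at most $2m/(2mN_1)\le2/N$. There are at most $2\eta N$ young newcomers, and distinct auxiliary edges require distinct choices. Counting trees that contain $t$ gives
$$\mathbb P(f_t\ge k)\le\frac{(2\eta N)^{k-1}}{(k-1)!}\,k^{k-2}\left(\frac{2m}{N}\right)^{k-1}\le(4em\eta)^{k-1}\le e^{-(k-1)}.$$
With $\ell=\lceil\log^2N\rceil$, all families have size at most $\ell$, except with probability $o(1/N)$.

**Concentration.** We use the bounded differences inequality [17]. If a function of $r$ independent variables changes by at most $b$ when one variable changes, then it deviates from its mean by at least $x$ with probability at most $2e^{-2x^2/(rb^2)}$.

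For a fixed set $U$ of young newcomers, the sum $\sum_{t\in U}\min\{f_t,\ell\}^2$ has mean at most $C|U|$. Changing one choice deletes at most one auxiliary edge and inserts at most one. Each operation changes at most $2\ell$ terms, so the sum changes by at most $4\ell^3$. It thus exceeds its mean by $N^{2/3}$ with probability $o(1/N)$. Taking $U$ to be all young newcomers gives part 2. Taking $U$ to be the late newcomers gives part 3, since $\Delta\ge N^{2/3}$.

Finally, each non-late young newcomer forms a one-member family with probability at least $1-1/e$. Independently, it creates exactly one live edge with probability at least $c$, and likewise exactly two. Both resulting counts have mean at least $cN$, and they change by $O(1)$ when a choice or the state of an edge changes. The same inequality gives part 1. ∎

## Appendix C. Proof for Lemma 4

Let $n=(1+\theta)M/\nu$ and $\mu_k=\mathbb P(\mathrm{Bin}(m,p)=k)$. Explore the component one node per step, revealing the remaining hyperedges through that node. If $\xi_t$ new nodes are found at step $t$, then
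$$1+\sum_{t\le Z}(\xi_t-1)=0.\tag{13}$$

**Upper tail.** Given the past, $\xi_t$ is dominated by
$$\xi=\sum_{k\ge2}(k-1)\,\mathrm{Po}(nk\mu_k/M),$$
with independent summands. We have $\mathbb E\xi=1+\theta$ and $q=\mathbb P(\xi\ge2)\ge c$. Let $Z'\ge Z$ be the total size of the branching process with offspring $\xi$.

For $x\ge2$, put $g=1-\mathbb E(1-1/x)^{Z'}$. Since $(1-g)^\xi\ge1-\xi g+g^2\mathbf 1_{\xi\ge2}$,
$$1-g=(1-1/x)\,\mathbb E(1-g)^\xi\ge1-(1+\theta)g+qg^2-1/x.$$
Hence $\mathbb P(Z\ge x)\le2g\le C(\theta+x^{-1/2})$. The case $x<2$ is trivial.

**Mean.** The expected number of hyperedges through two given nodes is at most $n\nu/M^2$. At least $t$ nodes have been found when step $t$ begins. Given the past, $\xi_t-1$ thus has mean at most $\theta-t/M$.

Let $t_0=\lceil2\theta M\rceil$. Taking expectations in (13) gives
$$0\le1+\theta\,\mathbb E\min\{Z,t_0\}-\theta\,\mathbb E(Z-t_0)^+.$$
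By the tail bound and $\theta^3M\ge1$,
$$\mathbb EZ\le1/\theta+2\,\mathbb E\min\{Z,t_0\}\le1/\theta+C(\theta t_0+\sqrt{t_0})\le C\theta^2M.$$

**Lower bound.** Let the hyperedges through the current node arrive over a unit time interval. Suppose that fewer than $\theta M/(8m)$ nodes have been found. Hyperedges consisting of the current node and $k-1$ distinct new nodes then arrive at rate at least
$$\frac{nk\mu_k}{M}\left(1-\frac{\theta}{8m}-\frac mM\right)^m.$$
Until that many nodes are found, the exploration therefore dominates a branching process whose offspring $\xi'$ has mean at least $1+\theta/2$ and bounded second moment. Its survival probability $g>0$ satisfies
$$1-g=\mathbb E(1-g)^{\xi'}\le1-(1+\theta/2)g+Cg^2.$$
Thus $\mathbb P(Z\ge\theta M/(8m))\ge g\ge c\theta$.

**A fixed number of hyperedges.** Except with probability $O(e^{-cM^{1/3}})$, the number $\lceil n\rceil$ lies between Poisson variables with means $(1+\theta/2)M/\nu$ and $(1+2\theta)M/\nu$. Since $Z\le M$ and $Z$ increases when hyperedges are added, all three bounds carry over. ∎
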